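# Relative coverage error of pointwise confidence intervals in heteroscedastic nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-sided confidence intervals for a regression function of smoothness $r$ at a point. The design is regular, and the errors are independent, with variances bounded away from zero and $p>2$ bounded moments. For an undersmoothing bandwidth $h$ of polynomial order we construct intervals which agree to first order with the usual kernel intervals. Their probability of non-coverage equals $\alpha=1-\Phi(z)$ up to a *relative* error of order $(1+z)(nh)^{1/2}h^r+(1+z)^p(nh)^{1-p/2}$, where the second term carries an arbitrarily slowly growing factor. This holds at all levels $\alpha\le1/2$ for which both terms are at most one, and Cramér's condition is not needed. Under a lower bound on the power, we also find the minimax order of the relative error among randomized intervals, jointly in sample size, level and interval size.

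*Key words and phrases.* Nonparametric regression, error in coverage probability, moderate deviations, heteroscedasticity, minimax rate.

## 1. Introduction

This paper deals with confidence intervals for the value $m(x_0)$ of a regression function when every error may have its own distribution. Neumann [Neu92, Theorems 4.1 and 4.2] considered one-sided intervals based on a kernel estimator of order $r$ with bandwidth $h$. Write $N=nh$. He proved that Cornish–Fisher and wild bootstrap quantiles both give

$$P(m(x_0)\notin I)=\alpha+O(N^{1/2}h^r+N^{-1}) \tag{1}$$

for fixed $\alpha$, under Cramér's condition and bounds on all moments. The best bandwidth makes the remainder $O(n^{-2r/(2r+3)})$. The homoscedastic case is treated in [Hal92]. Later work covers data-driven bandwidths [Neu95], and robust bias correction and uniformity over classes of distributions [CCF18, CCF22]. These results also concern a fixed level, and none of their bounds is smaller than $N^{-1}$.

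Such bounds do not control the ratio of the true to the nominal error probability once $\alpha$ is as small as the remainder. This happens, for instance, when many intervals are combined by Bonferroni's inequality. For self-normalized sums of $N$ comparable terms, [JSW03] bounds the relative error of the normal approximation at $z$ by a multiple of $(1+z)^pN^{1-p/2}$, provided that $2<p\le3$. Because of skewness, further moments do not in general extend the range $z=o(N^{1/6})$. With a skewness correction it becomes $z=o(N^{1/4})$; see [Wan11, GSS22].

Our first aim is to remove these limits. With $z=\Phi^{-1}(1-\alpha)$, we construct nested intervals $I_\alpha$ such that, for every $p>2$,

$$\frac{P(m(x_0)\notin I_\alpha)}{\alpha}=1+O\Big((1+z)N^{1/2}h^r+\omega^{3p}(1+z)^pN^{1-p/2}\Big) \tag{2}$$

as long as both terms are at most one. Here $\omega\to\infty$ as slowly as we please. The intervals differ from Neumann's, but have the same endpoints to first order. With his bandwidth and his moment assumption, the relative error is $O(\sqrt{\log(1/\alpha)}\,n^{-2r/(2r+3)})$ for all $\exp(-N^{1-\delta})\le\alpha\le1/2$, where $\delta>0$ is arbitrary.

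Our second aim is to find the best possible relative error. We do so up to constant factors, among all randomized intervals of a given size whose power obeys a bound that normal theory intervals satisfy. This also shows exactly how fast $\alpha$ may tend to zero.

In place of Edgeworth expansions we use a recursion from the literature on testing by betting [WR24, VO25]. The stake function $\phi\circ\Phi^{-1}$ and its monotone inversion are due to Martinez-Taboada and Ramdas [MR26], who treat the mean of bounded data. The uniform terminal threshold comes from [RM23], and averaging over orderings appears in [WR24]. For means of data with known bounds, [Ora26] obtains exact coverage at every level. For unbounded means, [RMT26] obtains conservative sets. What we add is a two-sided relative bound under moment conditions alone, its application to kernels with negative weights and arbitrary variances, and the minimax result.

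## 2. Assumptions and definitions

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

Fix $x_0\in(0,1)$, $r>0$, $p>2$ and $K\ge(2+\|G\|_p)^p$, where $G$ is standard normal. We assume the following.

**(A1)** There is a polynomial $T$ of degree less than $r$, with coefficients bounded by $K$, such that $|m(x)-T(x-x_0)|\le K|x-x_0|^r$ for $|x-x_0|\le1/K$.

**(A2)** $\int_0^{x_i}d(t)\,dt=(i-1/2)/n$ for a fixed positive continuous density $d$ on $[0,1]$.

**(A3)** The $\varepsilon_i$ are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2\ge1/K$ and $E|\varepsilon_i|^p\le K$.

**(A4)** The kernel $w$ is continuous on $[-1,1]$ and zero elsewhere, $\int w=1$, and $\int u^lw(u)\,du=0$ for all integers $1\le l<r$.

Let $\mathcal P_n$ be the class of laws satisfying (A1) through (A3). The assumptions of [Neu92] imply these conditions for every $p$, with a suitable $K$. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the level or on $P\in\mathcal P_n$, and all order symbols are uniform over $\mathcal P_n$.

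For $0<\alpha\le1/2$ we put

$$z=\Phi^{-1}(1-\alpha),\qquad \bar z=1+z\asymp\sqrt{\log(1/\alpha)}.$$

The estimator of [GM79] and its variance are

$$\widehat m_h(x_0)=\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}\frac1h\,w\Big(\frac{x-x_0}h\Big)dx,\qquad V_n=\operatorname{Var}\widehat m_h(x_0),$$

where $s_0=0$, $s_n=1$ and $s_i=(x_i+x_{i+1})/2$ otherwise.

We need many independent estimators of $m(x_0)$, each with a small bias. Let the window $[x_0-h,x_0+h]$ contain $N'$ design points. Choose an integer $D$ and put $B=\lfloor N'/D\rfloor$. For $1\le j\le B$, let the group $G_j$ consist of the points with ranks $j,B+j,\dots,(D-1)B+j$ in the window. With $u_i=(x_i-x_0)/h$, define

$$Z_j=\frac2D\sum_{i\in G_j}(w+Q_j)(u_i)\,Y_i,\qquad \bar Z=\frac1B\sum_{j=1}^BZ_j.$$

Here $Q_j$ is the polynomial of degree less than $r$ for which

$$\frac2D\sum_{i\in G_j}(w+Q_j)(u_i)\,u_i^l=\mathbf 1\{l=0\},\qquad 0\le l<r. \tag{3}$$

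We write $b_n=E\bar Z-m(x_0)$ and $\bar V=\operatorname{Var}\bar Z$.

**Lemma 2.1.** *Assume (A1) through (A4). There are $D_0$ and $h_0>0$ such that, for $D,B\ge D_0$ and $h\le h_0$, the $Q_j$ exist, $DB\asymp N$, and*

$$|EZ_j-m(x_0)|\le Ch^r,\qquad E|Z_j-EZ_j|^p\le CD^{-p/2}. \tag{4}$$

*If $D,B\to\infty$ and $N^{1/2}h^r\to0$, then $V_n\asymp N^{-1}$, $\bar V/V_n\to1$ and $\bar Z=\widehat m_h(x_0)+o_P(N^{-1/2})$.*

The proofs of this lemma and of the other longer statements are in Section 6.

## 3. A recursion with nearly constant mean

Let $g$ be continuous and concave on $[0,1]$, positive on $(0,1)$, and zero at both endpoints. For real $\xi_1,\dots,\xi_J$ we define

$$F(u,x)=\min\{1,\max\{0,u+g(u)x\}\},\qquad M_0=\alpha,\quad M_j=F(M_{j-1},\xi_j). \tag{5}$$

**Lemma 3.1.** *$M_J$ is continuous and nondecreasing in $\alpha$ and in each $\xi_j$.*

*Proof.* Only the monotonicity of $F$ in $u$ needs an argument. For $x\ge0$, $F(\cdot,x)$ is concave and has its maximum at $1$. For $x<0$, it is convex and has its minimum at $0$. ∎

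Below, each $\xi_j$ is a positive multiple of some $Z_k-\theta$, with a factor that does not depend on $\theta$. Let $M(\theta)$ be the terminal value of (5), or an average of such values. It is continuous and nonincreasing, with limits $1$ and $0$. For $U$ uniform on $(0,1)$ and independent of the data, put

$$L=\sup\{\theta:M(\theta)>U\}. \tag{6}$$

Then $L>\theta$ if and only if $M(\theta)>U$, so that

$$P(L>\theta)=EM(\theta). \tag{7}$$

Coverage is therefore governed by the mean of the recursion.

In the next two propositions we take $g=\psi:=\phi\circ\Phi^{-1}$, which is concave because $\psi'=-\Phi^{-1}$. The $\xi_j$ are independent random variables, and

$$\beta=\sum_{j=1}^J|E\xi_j|,\qquad \Delta=\sum_{j=1}^JE|\xi_j|^p<\infty.$$

The constants depend only on $p$.

**Proposition 3.1.** *For $0<\alpha\le1/2$ and $j\le J$,*

$$|EM_j/\alpha-1|\le2\big(\exp\{C(\bar z\beta+\bar z^p\Delta)\}-1\big).$$

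**Proposition 3.2.** *Let $0<\alpha\le1/2$ and $\bar z\beta+\bar z^p\Delta\le1$, and put $\nu_j=E\psi(M_j)$. Then*

$$EM_J=\alpha+\sum_{j=1}^J\nu_{j-1}E\xi_j+O(\alpha\bar z^p\Delta), \tag{8}$$

*and for every $0<\delta\le1$,*

$$\frac{\nu_j}{\phi(z)}=\prod_{i\le j}\Big(1-\frac{E\xi_i^2}2\Big)+O\Big(\bar z\beta+\delta\sum_{i\le J}E\xi_i^2+\delta^{2-p}\bar z^p\Delta\Big). \tag{9}$$

## 4. Confidence intervals for $m(x_0)$

### 4.1. Intervals equivalent to the kernel interval

Here we assume

**(A5)** $h\asymp n^{-\lambda}$ with $1/(2r+1)<\lambda<1$, and $\omega=\omega_n\to\infty$ are integers with $\omega\le\sqrt{\log n}$.

Take $D=\omega$, $J=B-\lceil\sqrt B\rceil$ and $\tau_j=1+1/\omega-j/B$. For a permutation $\pi$ of $\{1,\dots,B\}$, let $s_\pi^2$ be the empirical variance of the pilot values $Z_{\pi(j)}$, $j>J$. Put

$$\widehat V_\pi=\max\Big\{\frac{s_\pi^2}B,\frac1{\omega^2N}\Big\},\qquad \xi_j=\frac{Z_{\pi(j)}-\theta}{B(\tau_{j-1}\widehat V_\pi)^{1/2}},\quad j\le J. \tag{10}$$

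Run (5) with $g=\psi$, and let $M(\theta)$ be the average of $M_J$ over all $\pi$. Let $L_\alpha$ be the limit (6), and set $I_\alpha=[L_\alpha,\infty)$. By Lemma 3.1 these intervals are nested in $\alpha$. Their definition involves neither $p$ nor $K$. We write

$$\rho_1=\bar zN^{1/2}h^r,\qquad \rho_2=\omega^{3p}\bar z^pN^{1-p/2}.$$

**Theorem 4.1.** *Assume (A1) through (A5), and let $\mathcal A_n$ be the set of levels $\alpha\le1/2$ with $\rho_2\le1$. The following statements hold uniformly over $\mathcal P_n$ as $n\to\infty$.*

*(i) For all $\alpha\in\mathcal A_n$ with $\rho_1\le1$,*

$$\Big|\frac{P(m(x_0)\notin I_\alpha)}\alpha-1\Big|\le C(\rho_1+\rho_2).$$

*(ii) If $\alpha=\alpha_n\in\mathcal A_n$ and $t=t_n$ satisfy $\bar zN^{1/2}(h^r+|t|)\to0$, then*

$$P(m(x_0)-t\notin I_\alpha)=\alpha+\phi(z)\Big\{\frac{t+b_n}{V_n^{1/2}}+o\big(N^{1/2}(h^r+|t|)\big)\Big\}+O(\alpha\rho_2).$$

*(iii) The endpoints satisfy*

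$$\sup_{\alpha\in\mathcal A_n}\frac{|L_\alpha-\widehat m_h(x_0)+zV_n^{1/2}|}{\bar zV_n^{1/2}}=o_P(1).$$

Part (ii) shows that, even at very small levels, the power function has the same slope at $m(x_0)$ as in the normal model with known variance. The external variable $U$ can be avoided.

**Proposition 4.1.** *There is an explicit function $U^\circ$ of the observations outside the window such that Theorem 4.1 remains true with $U^\circ$ in place of $U$.*

**Corollary 4.1.** *Assume in addition that (A3) holds for every $p$, with $K=K(p)$, and let $0<\delta<1$. Then*

$$P(m(x_0)\notin I_\alpha)=\alpha\,\{1+O(\bar zN^{1/2}h^r)\}$$

*uniformly over $\exp(-N^{1-\delta})\le\alpha\le1/2$ with $\rho_1\le1$. For $h\asymp n^{-3/(2r+3)}$ the last restriction holds automatically for large $n$, and the relative error is $O(\sqrt{\log(1/\alpha)}\,n^{-2r/(2r+3)})$.*

Indeed, in this range $\rho_2\le C\omega^{3p}N^{1-p\delta/2}$, which is $o(h^r)$ if $p$ is large enough.

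### 4.2. The optimal relative error for intervals of given size

A comparison of coverage errors needs a requirement on power, since a coin toss between $\mathbb R$ and the empty set has exact coverage. We use the following one.

**Definition 4.1.** Let $0<\alpha\le1/4$ and $\ell>0$. A possibly randomized interval $[L,\infty)$, with $L\in[-\infty,\infty]$, has *relative error at most $\eta$ at size $\ell$* if, for every $P\in\mathcal P_n$,

$$P(L>m(x_0))\le(1+\eta)\,\alpha, \tag{11}$$

$$P(L>m(x_0)-t)\ge(1-\eta)\,\alpha\,(2\alpha)^{-t/\ell},\qquad 0\le t\le\ell. \tag{12}$$

The infimum of such $\eta$ over all intervals is denoted by $\eta_n^*(\alpha,\ell)$.

At $t=0$ the two conditions say that the relative coverage error is at most $\eta$. For $t>0$, the bound (12) interpolates geometrically between $\alpha$ and $1/2$. It follows from the case $t=0$ whenever the power is log-concave in $t$ and is at least $1/2$ at $t=\ell$. A normal theory limit with standard error $s$ has these properties with $\ell=zs$.

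Put $a=\log(1/\alpha)$ and

$$\kappa=\frac{r(p-1)}{r+p-1},\qquad \rho=\frac a\ell\bigg\{\Big(\frac a{n\ell^2}\Big)^r+\Big(\frac a{n\ell}\Big)^\kappa\bigg\}. \tag{13}$$

**Theorem 4.2.** *There are $c,C,\ell_0>0$, depending only on $r,p,K,d,x_0$, such that for all $n$, all $0<\alpha\le1/4$ and all $0<\ell\le\ell_0$,*

$$c\min\{1,\rho\}\le\eta_n^*(\alpha,\ell)\le C\min\{1,\rho\}.$$

**Corollary 4.2.** *Let $\alpha_n\le1/4$. There are sizes $\ell_n\to0$ with $\eta_n^*(\alpha_n,\ell_n)\to0$ if and only if*

$$\log(1/\alpha_n)=o\big(n^{\kappa/(1+\kappa)}\big).$$

The condition is equivalent to $a(a/n)^\kappa\to0$. It is necessary because $\rho\ge a(a/n)^\kappa$ for $\ell\le1$. Conversely, since $\kappa<r$, it gives $\rho\to0$ for every fixed $\ell$, and hence for some sequence $\ell_n\to0$.

## 5. Discussion

1) Theorem 4.1 strengthens (1) without changing the bandwidth or the first-order endpoints. The error is relative, the level may be exponentially small, finitely many moments suffice, and lattice errors are allowed. If $p>4$, the term $N^{-1}$ in (1) is replaced by a smaller one.

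2) At the size $\ell=(a/N)^{1/2}$ of the kernel interval, (13) becomes

$$\rho\asymp\rho_1+\rho_1^{\kappa/r}\big(\bar z^pN^{1-p/2}\big)^{1-\kappa/r}.$$

Hence the bound in Theorem 4.1(i) has the order of $\eta_n^*$ whenever $\rho_2=O(\rho_1)$, as in Corollary 4.1. We have not verified (12) for $I_\alpha$ on the whole range of $t$. The lower bound, however, uses (12) only for $t\le\rho\ell/a$. When $\rho\to0$, Theorem 4.1(ii) describes the power on that range.

3) If the tails dominate, the bound of Theorem 4.2 is the smaller one. The interval attaining it uses a wider window than its size would suggest, which reduces the influence of a single outlier. This interval is randomized and depends on $r$, $p$ and $K$.

4) The proof of Theorem 4.1 treats $\pi$ as random. The theorem therefore also holds if the average over permutations is replaced by one random permutation. Once the $Z_j$ are computed, an evaluation of $M(\theta)$ then takes $O(B)$ steps.

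5) We make no claim about the tail behavior of the wild bootstrap itself, or about optimal two-sided intervals. We also leave open whether the factor $\omega^{3p}$ can be removed from Theorem 4.1.

## 6. Appendix

We use two standard moment inequalities. The Marcinkiewicz–Zygmund inequality gives $E|\sum c_i\varepsilon_i|^p\le C(\sum c_i^2)^{p/2}$. For martingale differences $W_i$ and $1<q\le2$, Burkholder's inequality gives

$$E\max_j\Big|\sum_{i\le j}W_i\Big|^q\le C\sum_iE|W_i|^q. \tag{14}$$

**Proof of Lemma 2.1.** Let $D,B\to\infty$ and $h\to0$ in any manner. By (A2), $DB\sim N'\sim2d(x_0)N$, and the $k$th point of $G_j$ has $u_i=-1+2k/D+o(1)$, uniformly in $j$ and $k$.

Regard (3) as a linear system for the coefficients of $Q_j$. Its matrix converges to the invertible Gram matrix $(\int_{-1}^1u^{l+l'}du)$, and its right-hand side tends to zero by (A4). Thus $\max_j\sup_{[-1,1]}|Q_j|\to0$. In particular, this maximum is at most $1$ for suitable $D_0$ and $h_0$. The weights in $Z_j$ are then $O(1/D)$, and by (3) they reproduce $T$ exactly. This gives (4).

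In both $\bar Z$ and $\widehat m_h(x_0)$, the weight of an observation in the window is $(w(u_i)+o(1))/(Nd(x_0))$, and the weight of one outside is zero. There are $O(D)=o(N)$ exceptions, with weights $O(1/N)$. Therefore $V_n\asymp1/N$ and $\operatorname{Var}(\bar Z-\widehat m_h(x_0))=o(1/N)$. Finally, both biases are $O(h^r+n^{-1})=o(N^{-1/2})$. ∎

The next lemma collects the properties of $\psi$ that we need. Its second inequality is what makes the errors relative.

**Lemma 6.1.** *Let $g=\psi$ and $0<u<1$. Put $\zeta=\Phi^{-1}(u)$, $H=1+|\zeta|$ and $\check u=\min\{u,1-u\}$. For $k\ge0$ and $0<\alpha\le1/2$,*

$$c\,\check uH\le\psi(u)\le\check uH,\qquad \check uH^k\le C_k\bar z^k(u+\alpha). \tag{15}$$

*If $H|x|\le1/3$, then*

$$\Phi^{-1}(F(u,x))=\zeta+x+\tfrac12\zeta x^2+O(H^2|x|^3). \tag{16}$$

*For all $x$ and all $0<\delta\le1$,*

$$\psi(F(u,x))=\psi(u)\big\{1-\zeta x-\tfrac12x^2+O(\delta x^2+\delta^{2-p}H^p|x|^p)\big\}. \tag{17}$$

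*Proof.* The first part of (15) is the usual bound for Mills' ratio. For the second part, note that $H\le\bar z$ if $\alpha\le u\le1/2$, and that $\check uH^k$ is bounded if $u>1/2$. If $u<\alpha$, then $H^2\le C\bar z^2(1+\log(\alpha/u))$, and $(u/\alpha)(1+\log(\alpha/u))^{k/2}$ is bounded.

For $H|x|\le1/3$ no truncation occurs in (5), by (15). The function $f(x)=\Phi^{-1}(u+\phi(\zeta)x)$ satisfies

$$f'=\phi(\zeta)/\phi(f),\qquad f''=f\,(f')^2,\qquad f'''=(1+2f^2)(f')^3.$$

As long as $|f-\zeta|\le1/H$, we have $f'\le e<3$. By continuity, both bounds hold throughout $H|x|\le1/3$. Taylor's formula now gives (16).

In the same range, $(\phi\circ f)'=-\phi(\zeta)f$ and $f(x)=\zeta+x+O(Hx^2)$. This gives (17) with remainder $O(H|x|^3)$. If $H|x|\le\delta$, then $H|x|^3\le\delta x^2$. Otherwise $H|x|^3\le x^2\le\delta^{2-p}H^p|x|^p$.

If $H|x|>1/3$, concavity gives $0\le\psi(F(u,x))\le\psi(u)(1+H|x|)$. Each of $1$, $H|x|$ and $x^2$ is then $O(H^p|x|^p)$, so (17) holds again. ∎

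**Proof of Proposition 3.1.** Write $F(u,x)=u+\psi(u)x+R(u,x)$. The remainder vanishes for $u\in\{0,1\}$. For other $u$, (15) gives

$$|R(u,x)|\le\psi(u)|x|\,\mathbf 1\{\psi(u)|x|>\check u\}\le\check uH^p|x|^p\le C\bar z^p(u+\alpha)|x|^p. \tag{18}$$

Also $\psi(u)\le C\bar z(u+\alpha)$. Put $\mu_j=EM_j$. Since $\xi_j$ is independent of $M_{j-1}$,

$$|\mu_j-\mu_{j-1}|\le c_j(\mu_{j-1}+\alpha),\qquad c_j=C\big(\bar z|E\xi_j|+\bar z^pE|\xi_j|^p\big).$$

Hence $|\mu_j-\alpha|+2\alpha\le(1+c_j)(|\mu_{j-1}-\alpha|+2\alpha)$. Iterating proves the claim. ∎

**Proof of Proposition 3.2.** By Proposition 3.1, $\mu_j\le C\alpha$, so (8) follows from (18). By (15),

$$E\big[\psi(M_j)(1+|\Phi^{-1}(M_j)|)^k\big]\le C_k\bar z^{k+1}\alpha\le C_k\bar z^k\phi(z),$$

where the integrand is read as zero at $M_j\in\{0,1\}$. Taking expectations in (17), we obtain

$$\nu_j=\nu_{j-1}\big(1-\tfrac12E\xi_j^2\big)+\phi(z)\,O\big(\bar z|E\xi_j|+\delta E\xi_j^2+\delta^{2-p}\bar z^pE|\xi_j|^p\big).$$

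Since $\nu_0=\phi(z)$ and $E\xi_j^2\le\Delta^{2/p}\le1$, iteration gives (9). ∎

**Proof of Theorem 4.1.** The proof has three parts.

*1) Preparations.* Let $\pi$ be a uniform random permutation, independent of the data. Then $M(\theta)$ is the conditional mean of $M_J$ given the data. Put

$$X_j=\frac{Z_j-EZ_j}{(B\bar V)^{1/2}},\qquad \sigma_j^2=EX_j^2,\qquad \widehat\sigma^2=\widehat V_\pi/\bar V.$$

By Lemma 2.1, $E|X_j|^p\le C$ and $\widehat\sigma\ge c/\omega$. The $\sigma_j^2$ have average $1$. For $\theta=m(x_0)-t$ we have $\tau_{j-1}^{1/2}\xi_j=e_j+\delta_j$, where

$$e_j=\frac{X_{\pi(j)}}{\widehat\sigma B^{1/2}},\qquad \delta_j=\frac{t+b_{(\pi(j))}}{\widehat\sigma B\bar V^{1/2}},\qquad b_{(k)}=EZ_k-m(x_0).$$

The average of the $\sigma_j^2$ over a uniform random set of $k$ indices differs from $1$ by $O(k^{-1/2})$ in $L^1$. Apply this to the pilot set, and apply (14) given $\pi$, with $q=\min\{p/2,2\}$. Since $b_{(k)}/(B\bar V)^{1/2}=O(B^{-1/2})$, we get

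$$E\big|s_\pi^2/(B\bar V)-1\big|\le Cn^{-c}. \tag{19}$$

Let $\mathcal F_j$ be generated by the pairs $(\pi(i),Z_{\pi(i)})$ with $i>J$ or $i\le j$. For predictable $c_i$ with $|c_i|\le1$,

$$E\max_{j\le J}\Big|\frac1B\sum_{i\le j}c_i(X_{\pi(i)}^2-1)\Big|\le Cn^{-c}. \tag{20}$$

To see this, note that $E(X_{\pi(i)}^2\mid\mathcal F_{i-1})$ is the average of the $\sigma_k^2$ over the $J-i+1$ unused indices, which form a uniform random set. These conditional means contribute $O(B^{-1/2})$. By (14), the martingale part contributes $O(B^{1/q-1})$. The same argument proves (20) with $\sigma_{\pi(i)}^2$ in place of $X_{\pi(i)}^2$.

Consequently, for a small $c>0$, the event

$$\mathcal E=\Big\{|\widehat\sigma^2-1|\le n^{-c},\quad \max_{j\le J}\Big|\sum_{i\le j}\frac{\sigma_{\pi(i)}^2-1}{B\tau_{i-1}}\Big|\le n^{-c}\Big\}$$

has probability $1-O(n^{-c})$. It is determined by $\pi$ and the pilot values.

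*2) Proof of (i) and (ii).* Let $E'$ denote expectation given $\pi$ and the pilot values. Under this conditioning the $\xi_j$ are independent. Put $\rho_1(t)=\bar zN^{1/2}(h^r+|t|)$, and suppose that $\rho_1(t)\le1$ and $\rho_2\le1$. We have $B^{-1}\sum_j\tau_{j-1}^{-1/2}\le2$, $\tau_j\ge1/\omega$ and $B\asymp N/\omega$. Therefore

$$\bar z\beta\le C\rho_1(t)/\widehat\sigma,\qquad \bar z^p\Delta\le C\bar z^p\omega^{3p/2}B^{1-p/2}\le C\omega^{-p}\rho_2. \tag{21}$$

By Proposition 3.1, $|E'M_J/\alpha-1|$ is at most $C(\rho_1(t)+\rho_2)$ on $\mathcal E$, and at most $Ce^{C\omega}(\rho_1(t)+\rho_2)$ everywhere. By (A5), $e^{C\omega}P(\mathcal E^c)\to0$. Taking $t=0$ and using (7) proves (i).

Now let $\rho_1(t)\to0$. By the bound just given, $\mathcal E^c$ contributes $o(\alpha(\rho_1(t)+\rho_2))$ to $EM_J-\alpha$. This is admissible in (ii), because $\alpha\bar z\asymp\phi(z)$. On $\mathcal E$ we have

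$$E'\xi_i^2=\frac{\sigma_{\pi(i)}^2+O(1/B)}{\widehat\sigma^2B\tau_{i-1}},\qquad \sum_{i\le j}E'\xi_i^2=\log\frac{\tau_0}{\tau_j}+o(1)=O(\log\omega).$$

Apply (9) with $\delta=1/\omega$. By (21), its remainder is $O(\rho_1(t)+\omega^{-1}\log\omega+\omega^{-2})$. Thus $\nu_j=\phi(z)(\tau_j^{1/2}+o(1))$ uniformly in $j$, and

$$\sum_{j\le J}\nu_{j-1}E'\xi_j=\phi(z)\Big\{\frac{t+b_n}{\bar V^{1/2}}+o\big(N^{1/2}(h^r+|t|)\big)\Big\}.$$

Together with (7), (8) and $\bar V/V_n\to1$, this proves (ii).

*3) Proof of (iii).* Define

$$S_j=\sum_{i\le j}e_i,\qquad \gamma_j=\frac{e_j^2-1/B}{2\tau_{j-1}},\qquad \Pi_j=\prod_{i\le j}(1+\gamma_i).$$

These quantities depend on neither $\alpha$ nor $t$. The moment bounds and (14) give

$$\max_j|S_j|=O_P(1),\quad \sum_je_j^2=O_P(1),\quad \max_j|e_j|=O_P(B^{1/p-1/2}),\quad \sum_j|\gamma_j|=O_P(\omega).$$

Apply (20) first with $c_i=1/(\omega\tau_{i-1})$. Then apply it with $c_i=S_{i-1}/(\omega^2\tau_{i-1})$, where $S_{i-1}$ is truncated at $\pm\omega$. Using also (19) and $\sum\gamma_j^2=O_P(n^{-c})$, we obtain

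$$\max_j|\Pi_j-1|+\max_j\Big|\sum_{i\le j}\gamma_iS_{i-1}\Big|=O_P(n^{-c}). \tag{22}$$

On $\mathcal A_n$ we have $\bar z\le\omega^{-3}N^{1/2-1/p}$, and hence

$$\Gamma:=\sup_{\alpha\in\mathcal A_n}\omega^2\bar z\Big(\max_j|e_j|+\frac{\bar z}B\Big)=o_P(1).$$

Fix $A\ge1$ and work on $\mathcal E\cap\{\max_j|S_j|\le A\}$. Consider all $\alpha\in\mathcal A_n$ and all $|t|\le A\bar z\bar V^{1/2}$, so that $|\delta_j|\le2A\bar z/B$ for large $n$. In what follows, constants may depend on $A$, and $o_P(1)$ is uniform in $\alpha$, $t$ and $j$.

Put $y_j=\tau_j^{1/2}\Phi^{-1}(M_j)$, so that $y_0=-\tau_0^{1/2}z$. Suppose that $|y_i|\le6A\bar z$ for all $i<j$. In step $j$ we then have $H\le C\bar z\omega^{1/2}$ and $H|\xi_j|\le C\Gamma$. So (16) applies once $\Gamma$ is small, and it gives

$$y_j=\Big(\frac{\tau_j}{\tau_{j-1}}\Big)^{1/2}\Big\{y_{j-1}+e_j+\delta_j+\frac{y_{j-1}(e_j+\delta_j)^2}{2\tau_{j-1}}+O(\omega^2\bar z^2|e_j+\delta_j|^3)\Big\}.$$

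The first factor equals $1-1/(2B\tau_{j-1})+O(\omega^2/B^2)$. Multiplying out, we find

$$y_j=(1+\gamma_j)y_{j-1}+e_j+\delta_j+R_j,\qquad |R_j|\le C\bar z\,\Gamma\,(e_j^2+1/B).$$

The solution of this linear recursion is

$$y_j-S_j=\Pi_j\Big\{y_0+\sum_{i\le j}\frac{\gamma_iS_{i-1}+\delta_i+R_i}{\Pi_i}\Big\}=y_0+\sum_{i\le j}\delta_i+\bar z\,o_P(1),$$

where we used (22) and $\sum|\gamma_i|=O_P(\omega)$. Outside one event of vanishing probability, this implies $|y_j|\le6A\bar z$. By induction the representation holds up to $j=J$. Since $N^{1/2}h^r\to0$ and $J/B\to1$, it follows that

$$y_J=\frac{\bar Z-\theta}{\bar V^{1/2}}-z+\bar z\,o_P(1). \tag{23}$$

Fix $\epsilon\in(0,1)$ and put $\theta_\pm=\bar Z-(z\pm\epsilon\bar z)\bar V^{1/2}$. For large $A$, with probability arbitrarily close to one, the event above occurs and these values lie in the range considered. Since $\tau_J\le2/\omega$, (23) shows that with probability tending to one,

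$$M_J(\theta_+)\ge\Phi(\epsilon\sqrt\omega/4)\quad\text{and}\quad M_J(\theta_-)\le\Phi(-\epsilon\sqrt\omega/4)\qquad\text{for all }\alpha\in\mathcal A_n.$$

By Markov's inequality, the fraction of permutations for which this fails is $o_P(1)$. Hence $\inf_\alpha M(\theta_+)\to1$ and $\sup_\alpha M(\theta_-)\to0$ in probability. So $\theta_+<L_\alpha\le\theta_-$ for all $\alpha\in\mathcal A_n$, with probability tending to one. Lemma 2.1 completes the proof. ∎

**Proof of Proposition 4.1.** We use the Erdős–Turán inequality. For a real random variable $W$ and an integer $l_0\ge1$, it bounds the Kolmogorov distance between the law of $W\bmod1$ and the uniform law by

$$C\Big(\frac1{l_0}+\sum_{l=1}^{l_0}\frac{|Ee^{2\pi ilW}|}l\Big).$$

Let $R=\lceil\log^2n\rceil$ and $k=\lfloor n/(2R^2)\rfloor$. Choose $k$ disjoint sets of $R^2$ observations outside the window. From each set $Y_{i_1},\dots,Y_{i_{R^2}}$ form $W=\sum_\nu2^{-\lceil\nu/R\rceil}Y_{i_\nu}$, and record the first binary digit of $W\bmod1$. Let the binary expansion of $U^\circ\in(0,1)$ consist of these $k$ digits followed by a single $1$.

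By (A3) and Taylor's formula, there is $t_0\in(0,1)$ with $|Ee^{itY_j}|\le1-c$ for all $j$ and all $t\in[t_0/2,t_0]$. For large $n$ and $1\le l\le2^{R/2}$, some $s\in\{1,\dots,R\}$ has $2\pi l2^{-s}\in[t_0/2,t_0]$. Therefore $|Ee^{2\pi ilW}|\le e^{-cR}$, and each digit is fair up to $O(e^{-cR})$. The digits are independent, so

$$|P(U^\circ<u)-u|\le Cne^{-cR}u+C2^{-k},\qquad 0\le u\le1.$$

Also, $U^\circ$ is independent of $M(\theta)$. On $\mathcal A_n$ we have $\log(1/\alpha)\le Cn^{1-2/p}$ and $\rho_2\ge n^{1-p/2}$. In (i) and (ii) we have $EM(\theta)=O(\alpha)$, so (7) holds there up to $o(\alpha\rho_2)$. The proof of (iii) needs only that $U^\circ$ converges in law to the uniform distribution. ∎

**Proof of Theorem 4.2.** Recall that $a\ge\log4$ and $1/\kappa=1/r+1/(p-1)$. We take $\ell_0\le1$.

*1) Upper bound.* The choice $L=-\infty$ shows that $\eta_n^*\le1$. We may therefore assume $\rho\le c_0$. We first choose a large constant $A$, and then a small $c_0$. Fix a kernel satisfying (A4), take $D=D_0$, and define $h$ by

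$$N=nh=\max\Big\{\frac{Aa}{\ell^2},\ n\Big(\frac a{n\ell}\Big)^{\kappa/r}\Big\}.$$

Then

$$\frac a\ell\,h^r\le C\rho,\qquad \Big(\frac a\ell\Big)^pN^{1-p}\le\rho. \tag{24}$$

In particular $h\le h_0$. Also $B\ge D_0$, because $N\ge A$. Use (5) and (6) with

$$g(u)=u(1-u),\qquad J=B,\qquad \xi_j=\frac{128\,a}{\ell B}(Z_j-\theta).$$

For $\theta=m(x_0)-t$, put $y=128at/\ell$ and write $\xi_j=y/B+\xi_j^0$. By (4) and (24),

$$|E\xi_j^0|+E|\xi_j^0|^p\le C\rho/B. \tag{25}$$

Let $0\le y\le4a$. Then $y/B\le C_1/A$ and $\sum_jE\xi_j^2\le C_1a/A$, where $C_1$ does not depend on $A$. We choose $A$ so large that

$$y/B\le1/4,\qquad \sum_jE\xi_j^2\le a/1000. \tag{26}$$

Truncation in (5) occurs only if $|\xi_j|>1$. It then changes $M_j$ by at most $M_{j-1}|\xi_j|\le M_{j-1}(2|\xi_j^0|)^p$. Thus $\mu_j=EM_j$ satisfies

$$\mu_j=\mu_{j-1}+\frac yB\,Eg(M_{j-1})+O\Big(\frac\rho B\Big)\mu_{j-1}. \tag{27}$$

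For $y=0$ this gives $\mu_B=\alpha(1+O(\rho))$, which is (11). It also gives $\mu_j\ge0.9\alpha$ for $0\le y\le4a$.

For $0\le t\le\ell$ we have $\alpha(2\alpha)^{-t/\ell}\le\min\{1/2,\alpha e^{y/128}\}$. We verify (12) in three ranges of $y$.

First let $0\le y\le a/8$. Since $EM_j^2\le EM_{j-1}^2(1+2|E\xi_j|+E\xi_j^2)$,

$$EM_j^2\le\alpha^2\exp(2y+C\rho+a/1000)\le\alpha^{5/3}\le0.4\alpha\le\mu_j/2.$$

Hence $Eg(M_j)\ge\mu_j/2$, and (27) gives $\mu_B\ge(1-C\rho)\alpha e^{y/4}$.

Next let $a/8\le y\le4a$. By monotonicity in $y$,

$$\mu_B\ge(1-C\rho)\alpha e^{a/32}\ge(1-C\rho)\alpha e^{y/128}.$$

Finally let $y=4a$. By (25), (26) and the inequalities of Markov and Chebyshev, with probability at least $0.9$,

$$\max_j|\xi_j|\le1/2,\qquad \sum_j\xi_j\ge3.5a,\qquad \sum_j\xi_j^2\le a/2.$$

For $|x|\le1/2$, the step from $u$ to $F(u,x)$ increases $\log(u/(1-u))$ by

$$\log(1+(1-u)x)-\log(1-ux)\ge x-x^2.$$

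On the event above, therefore, $\log(M_B/(1-M_B))\ge-a+3a\ge\log16$. So $\mu_B\ge0.9\cdot16/17>1/2$, and by monotonicity this remains true for $y\ge4a$. By (7), we have proved (12) with $\eta=C\rho$.

*2) Lower bound.* We use two comparisons of two laws each. The first is the usual perturbation of $m$ by a bump, as in [Low97]. The second hides the bump in rare outliers, an idea that goes back to [BS56].

Let $L$ satisfy (11) and (12). We may assume $\eta\le1/2$. Choose a smooth function $f_0$ with $0\le f_0\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $0<\delta\le\ell/(2a)$ put

$$f(x)=\delta f_0\big((x-x_0)/\delta^{1/r}\big).$$

Then $|f(x)-\delta|\le|x-x_0|^r$, so $-f$ satisfies (A1). The support of $f$ contains $k\le Cn\delta^{1/r}+1$ design points.

Let $P_0$ have $m=0$ and standard normal errors, and let $P_1\in\mathcal P_n$ have $m=-f$. For the event $\mathcal R=\{L>-\delta\}$, the two conditions and $\log(1/(2\alpha))\ge a/2$ give

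$$P_0(\mathcal R)\ge(1-\eta)\alpha e^{a\delta/(2\ell)},\qquad P_1(\mathcal R)\le(1+\eta)\alpha.$$

Suppose that we can deduce

$$P_0(\mathcal R)\le(1+\eta)\alpha e^{a\delta/(4\ell)}. \tag{28}$$

Since $(1+\eta)/(1-\eta)\le e^{3\eta}$, it then follows that $\eta\ge a\delta/(12\ell)$.

First let $P_1$ have standard normal errors. The Neyman–Pearson lemma, the concavity of $\log\Phi$ and (15) give

$$P_0(\mathcal R)\le\Phi\big(\Phi^{-1}((1+\eta)\alpha)+\delta\sqrt k\big)\le(1+\eta)\alpha\exp(C\delta\sqrt{ak}).$$

Take $\delta=c\min\{\ell/a,(a/(n\ell^2))^r\}$. Then $k\le(Cc^{1/r}+\ell_0^2)a/\ell^2$, so (28) holds if $c$ and $\ell_0$ are small.

Next put $q_0=\delta^{p/(p-1)}\le1/2$, and let $P_1$ have the errors

$$\varepsilon_i=\varepsilon_i^0+f(x_i)(1-\chi_i/q_0).$$

Here the $\varepsilon_i^0$ are standard normal, the $\chi_i$ are Bernoulli with parameter $q_0$, and all are independent. These errors are centered, have variance at least $1$, and satisfy $\|\varepsilon_i\|_p\le\|G\|_p+2$. Thus $P_1\in\mathcal P_n$.

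If $\chi_i=0$ at all $k$ points in the support of $f$, the data have the law $P_0$. Hence $P_1(\mathcal R)\ge e^{-2kq_0}P_0(\mathcal R)$. Take $\delta=c\min\{\ell/a,(a/(n\ell))^\kappa\}$. For small $c$ and $\ell_0$,

$$2kq_0\le\delta\,(Cn\delta^{1/\kappa}+2)\le\frac{a\delta}{4\ell},$$

so (28) holds again. The larger of the two values of $\delta$ gives $\eta\ge c\min\{1,\rho\}$. ∎
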